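\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,anchorcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}

\title{Ambiguous Persuasion with Prior Ambiguity:\\ Which Sets of Priors Rule Out a Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{cheng2025prior} proves that with two states and two actions, a sender cannot benefit from ambiguous communication if both players have Maxmin Expected Utility (MEU) preferences over a common set of priors and the receiver chooses a plan ex ante. For all finite numbers of states and actions, this paper characterizes the closed convex sets of priors under which the no-gain result holds for all payoffs. With three or more actions, they are the convex hulls of priors with disjoint supports. With two actions, they are these sets, their mixtures with one further disjointly supported prior at a fixed weight, and all line segments. Under every other set of priors, there are payoffs for which the sender strictly benefits.
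\end{abstract}

\section{Introduction}

In ambiguous persuasion, introduced by \cite{beauchene2019ambiguous}, the sender of \cite{kamenica2011bayesian} may commit to a set of experiments, and neither player knows which of them generates the message. Suppose that both players have Maxmin Expected Utility (MEU) preferences \citep{gilboa1989maxmin} and that the receiver picks a contingent plan before hearing the message. \cite{cheng2025exante} shows that with a single prior, this option is worthless to the sender. \cite{cheng2025prior} reaches the same conclusion with a common set of priors, provided there are two states and two actions, and leaves larger games open. Under smooth ambiguity preferences and a single prior, \cite{cheng2026persuasion} find that the sender can benefit, although never with two actions.\footnote{They also discuss extensions of their model to pre-existing ambiguity about the state.}

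This paper settles the question left open by \cite{cheng2025prior}. For any finite state and action spaces, Theorem \ref{thm:main} identifies exactly the closed convex sets of priors under which the sender never benefits, whatever the payoffs. With three or more actions, the extreme priors must have disjoint supports. With two actions, either the set is a line segment, or its extreme priors coincide on some event and have disjoint supports outside it.

The theorem strengthens the binary result in two ways. First, it extends no gain to any number of states and, for the first class of sets, to any number of actions. The binary result is a special case because every closed convex set of priors over two states is a segment. Second, it shows that no other set of priors can be added. In particular, an MEU sender can strictly benefit with three states and two actions, and also with two states and three actions. When all priors have full support and there are at least three actions, any prior ambiguity, however small, makes ambiguous communication valuable for some payoffs.

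The model, the revelation principle and the saddle-point description of obedience come from \cite{cheng2025prior}. My proof for segments adapts the interpolation argument of that paper. The other no-gain results splice different experiments together across states. Most of the work lies in the converse, which has to cover curved sets and priors without full support.

\section{The Persuasion Game with a Set of Priors}

The state space $\Omega$ and the action set $A$ are finite. The sender's and the receiver's payoffs are $u_s(a,\omega)$ and $u_r(a,\omega)$, and their common set of priors $P\subseteq\Delta(\Omega)$ is nonempty, closed and convex. A \emph{statistical experiment} is a map $\sigma:\Omega\to\Delta(M)$ with $M$ finite. An \emph{ambiguous experiment} $\Sigma$ is a nonempty closed convex set of such maps with a common $M$. Having observed $\Sigma$, the receiver chooses $\tau:M\to\Delta(A)$, and player $i\in\{s,r\}$ obtains
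\begin{equation*}
U_i(\Sigma,\tau)=\min_{p\in P}\min_{\sigma\in\Sigma}\sum_{\omega,m,a}p(\omega)\sigma(m|\omega)\tau(a|m)u_i(a,\omega).
\end{equation*}
The sender's value is the supremum of $U_s(\Sigma,\tau)$ over pairs in which $\tau$ maximizes $U_r(\Sigma,\cdot)$. Ambiguous communication \emph{benefits} the sender if this value strictly exceeds the value obtained when $\Sigma$ must be a singleton.

By Lemma 1 of \cite{cheng2025prior}, neither value changes if $M=A$ and the experiment is required to be \emph{obedient}, meaning that following the recommendations is a best response. I impose $M=A$ from now on and write $U_i(\Sigma)$ for the payoff when recommendations are followed.

It is convenient to work with vectors in $\R^\Omega$. Let $w_a=u_r(a,\cdot)$ and
\begin{equation*}
r_\sigma(\omega)=\sum_a\sigma(a|\omega)u_r(a,\omega),\qquad s_\sigma(\omega)=\sum_a\sigma(a|\omega)u_s(a,\omega).
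\end{equation*}
Let $R(x)=\min_{p\in P}p\cdot x$, and let $P^*(x)$ be the set of minimizers. A statistical experiment $\sigma$ thus gives the players $R(s_\sigma)$ and $R(r_\sigma)$. The function $R$ is continuous and concave. Unit vectors are denoted by $e_\omega$ and the coordinatewise product by $\odot$. For $I\subseteq\Omega$, $\R^I$ is the space of vectors that vanish outside $I$.

\section{Preliminary Analysis}

\subsection{Characterization of Obedience}

Write $p\times\sigma$ for the distribution $(\omega,a)\mapsto p(\omega)\sigma(a|\omega)$. The following consequence of the minimax theorem is established in Section 4 of \cite{cheng2025prior}.

\begin{lemma}[\citealp{cheng2025prior}]\label{lem:obedience}
An ambiguous experiment $\Sigma$ is obedient if and only if there are finitely many pairs $(p_k,\sigma_k)\in P\times\Sigma$ with $p_k\cdot r_{\sigma_k}=U_r(\Sigma)$ such that some convex combination $\pi=\sum_k\lambda_k\,p_k\times\sigma_k$ satisfies
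\begin{equation}\label{eq:joint}
\sum_\omega\pi(\omega,a)[w_b(\omega)-w_a(\omega)]\le0,\quad\forall a,b\in A.
\end{equation}
\end{lemma}

Three consequences are used throughout. First, a statistical experiment $\sigma$ is obedient if and only if $p\times\sigma$ satisfies \eqref{eq:joint} for some $p\in P^*(r_\sigma)$. I call such a $p$ a \emph{supporting prior}. The set of obedient statistical experiments is therefore compact. It is nonempty because the sender can recommend a best action in each state.

Second, if $P$ is a polytope, the $p_k$ can be taken to be distinct vertices. To see this, split each $p_k$ into vertices, which must also attain $U_r(\Sigma)$ when paired with $\sigma_k$. Then average the experiments attached to the same vertex.

Third, if $A=\{a,b\}$, disobeying one recommendation amounts to playing a constant action. With $\bar p=\sum_k\lambda_kp_k$, condition \eqref{eq:joint} is then equivalent to
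\begin{equation}\label{eq:binary}
\max\{\bar p\cdot w_a,\ \bar p\cdot w_b\}\le U_r(\Sigma).
\end{equation}

\subsection{An Example}

Let $\Omega=\{1,2,3\}$, $A=\{a,b\}$ and $P=\{p\mid p(\omega)\ge1/4\text{ for all }\omega\}$. Let $p_k$ be the vertex with $p_k(k)=1/2$. The payoffs are
\begin{equation*}
\begin{array}{c|ccc}
(u_s,u_r)&1&2&3\\\hline
a&(-1,4)&(5,-2)&(0,0)\\
b&(6,-3)&(0,3)&(-4,3)
\end{array}
\end{equation*}
Take $\sigma_1(a|\cdot)=(3/7,0,1)$ and $\sigma_2(a|\cdot)=(6/7,3/5,1)$. Then $r_{\sigma_1}=s_{\sigma_2}=(0,3,0)$ and $r_{\sigma_2}=s_{\sigma_1}=(3,0,0)$, so $\Sigma=\co\{\sigma_1,\sigma_2\}$ gives both players $3/4$. The receiver's minimum is attained at $(p_1,\sigma_1)$ and $(p_2,\sigma_2)$, and both constant actions yield $3/4$ under $\bar p=(p_1+p_2)/2$. Hence $\Sigma$ is obedient.

Suppose that an obedient statistical experiment $\sigma$, with supporting prior $p$, gives the sender at least $3/4$. We have
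\begin{equation*}
p_3\cdot r_\sigma\ge R(r_\sigma)\ge\tfrac12\,p\cdot(w_a+w_b)=\tfrac12+p(3)\ge\tfrac34,
\end{equation*}
while $p_3\cdot(r_\sigma+s_\sigma)=\frac32-\frac12\sigma(b|3)$. So $\sigma(b|3)=0$ and all the displayed inequalities bind. This gives $p(3)=1/4$ and $p\cdot w_a=p\cdot w_b$, that is, $p=\bar p$. All three vertices then give the receiver $3/4$, so $r_\sigma\equiv3/4$. This contradicts $r_\sigma(3)=0$. Ambiguous communication therefore benefits the sender.

The receiver obeys at payoff $3/4$ only if $p_1$ and $p_2$ are both worst cases. Ambiguity lets the sender arrange this with a separate experiment for each of the two priors.

\subsection{Ruling Out Recommendations}

The next lemma allows me to prohibit recommendations when constructing games. Given nonempty sets $A_\omega\subseteq A$, call $\sigma$ \emph{admissible} if $\sigma(A_\omega|\omega)=1$ for all $\omega$.

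\begin{lemma}\label{lem:penalty}
Suppose every admissible obedient statistical experiment gives the sender a negative payoff. If a large enough constant is subtracted from $u_s(a,\omega)$ whenever $a\notin A_\omega$, then every obedient statistical experiment does so.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:penalty}]
Otherwise there are penalties $N\to\infty$ and obedient experiments $\sigma_N\to\sigma$ with nonnegative penalized payoffs. The limit $\sigma$ is obedient, and its unpenalized payoff is nonnegative. If some prior gives $\omega$ positive probability, then $\sigma(A_\omega|\omega)=1$, as otherwise the penalized payoffs would tend to $-\infty$. The remaining states affect neither payoffs nor obedience, so $\sigma$ can be made admissible. This is a contradiction.
\end{proof}

\section{No Gain with Segments and Sunflowers}

Call $P$ a \emph{segment} if its dimension is at most one. Call it \emph{partitional} if $P=\co\{q_1,\dots,q_m\}$ for some priors with pairwise disjoint supports. In that case the players know the distribution conditional on each of $m$ disjoint events, and know nothing about the relative likelihood of those events. Singletons and $\Delta(\Omega)$ are examples. Borrowing a term from combinatorics, call $P$ a \emph{sunflower} if
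\begin{equation*}
P=\alpha q_0+(1-\alpha)\co\{q_1,\dots,q_m\}
\end{equation*}
for some $\alpha\in[0,1)$ and priors $q_0,\dots,q_m$ with pairwise disjoint supports. When $\alpha=0$ no $q_0$ is required, so partitional sets are sunflowers.

\begin{proposition}\label{prop:nogain}
Ambiguous communication does not benefit the sender if
\begin{enumerate}[(i)]
\item $P$ is partitional; or
\item $|A|=2$ and $P$ is a segment; or
\item $|A|=2$ and $P$ is a sunflower.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:nogain}]
Let $\Sigma$ be obedient, let $V=U_r(\Sigma)$, and let $p_1,\dots,p_m$ be the vertices of $P$. Take $\lambda_k$, $\sigma_k$ and $\pi$ from Lemma \ref{lem:obedience}. For an unused vertex, set $\lambda_k=0$ and choose $\sigma_k\in\Sigma$ arbitrarily. Let $\bar p=\sum_k\lambda_kp_k$. In each case I find an obedient $\sigma$ with $R(s_\sigma)\ge U_s(\Sigma)$.

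(i) Let $\sigma$ agree with $\sigma_k$ on $\supp p_k$, so that $p_k\times\sigma=p_k\times\sigma_k$ for every $k$. Then $p_k\cdot r_\sigma\ge V$, with equality if $\lambda_k>0$. Hence $\bar p\in P^*(r_\sigma)$ and $\bar p\times\sigma=\pi$, so $\sigma$ is obedient. Moreover, $p_k\cdot s_\sigma=p_k\cdot s_{\sigma_k}\ge U_s(\Sigma)$ for every $k$.

(ii) If some $\lambda_k=1$, take $\sigma=\sigma_k$. Otherwise
\begin{equation*}
(p_1-p_2)\cdot r_{\sigma_1}\le0\le(p_1-p_2)\cdot r_{\sigma_2},
\end{equation*}
so some mixture $\sigma\in\Sigma$ of $\sigma_1$ and $\sigma_2$ has $P^*(r_\sigma)=P$. Since $R(r_\sigma)\ge V$, condition \eqref{eq:binary} shows that $\bar p$ supports $\sigma$.

(iii) Here $p_k=\alpha q_0+(1-\alpha)q_k$. Write $x(\sigma)=\alpha q_0\cdot r_\sigma$ and $y_k(\sigma)=(1-\alpha)q_k\cdot r_\sigma$. Let $\sigma^-$ minimize $x$ over $\Sigma$, and let $\sigma^+$ maximize $\alpha q_0\cdot s_\sigma$ over $\Sigma$. If $\lambda_k>0$, then
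\begin{equation*}
y_k(\sigma_k)=V-x(\sigma_k)\le V-x(\sigma^-)\le y_k(\sigma^-),
\end{equation*}
so some $\sigma_k'\in\Sigma$ has $y_k(\sigma_k')=V-x(\sigma^-)$. If $\lambda_k=0$, put $\sigma_k'=\sigma^-$. Let $\sigma$ agree with $\sigma^+$ on $\supp q_0$ and with $\sigma_k'$ on $\supp q_k$ for $k\ge1$. Then
\begin{equation*}
p_k\cdot r_\sigma\ge V+x(\sigma^+)-x(\sigma^-)\ge V,
\end{equation*}
and the first inequality binds if $\lambda_k>0$. Thus $\bar p\in P^*(r_\sigma)$, and $\sigma$ is obedient by \eqref{eq:binary}. Finally, $p_k\cdot s_\sigma\ge p_k\cdot s_{\sigma_k'}\ge U_s(\Sigma)$ for every $k$.
\end{proof}

\section{Gain with Binary Action}

This section constructs a game with a gain for every $P$ that is neither a segment nor a sunflower. Let $A=\{a,b\}$. The feasible vectors $r_\sigma$ form the box
\begin{equation*}
B=\{r\in\R^\Omega\mid r(\omega)\text{ lies between }w_a(\omega)\text{ and }w_b(\omega)\text{ for all }\omega\}.
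\end{equation*}
By \eqref{eq:binary}, obedience depends only on $r=r_\sigma$. It holds if and only if some $p\in P^*(r)$ has $\max\{p\cdot w_a,p\cdot w_b\}\le R(r)$. I use sender payoffs of the form
\begin{equation}\label{eq:affine}
u_s(\cdot,\omega)=g(\omega)+c(\omega)u_r(\cdot,\omega),
\end{equation}
so that the sender obtains $S(r)=R(g+c\odot r)$.

A \emph{certificate} for $P$ consists of such a game, vectors $r_1,r_2\in B$, priors $p_1,p_2\in P$ and a prior $\bar p\in[p_1,p_2]$ such that:
\begin{enumerate}
\item[(C1)] $p_k\cdot r_k=R(r_k)=0$ for $k=1,2$, and $\max\{\bar p\cdot w_a,\bar p\cdot w_b\}\le0$;
\item[(C2)] $S(r_1)\ge0$ and $S(r_2)\ge0$, while $S(r)<0$ for every obedient $r\in B$;
\item[(C3)] for some state $i$ with $\bar p(i)>0$, both $r_1(i)$ and $r_2(i)$ lie strictly between $w_a(i)$ and $w_b(i)$.
\end{enumerate}
In the game of a certificate, ambiguous communication benefits the sender. Indeed, take experiments inducing $r_1$ and $r_2$. Their convex hull is obedient by (C1), and it gives the sender at least zero because $S$ is concave. The value of statistical experiments is negative by (C2) and compactness. Condition (C3) is needed only to perturb certificates.

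Suppose that $r_1=r_2=w_a$ outside a set $I$. To produce a certificate, it is then enough to check $S(r)<0$ for obedient $r$ that equal $w_a$ outside $I$. This follows from Lemma \ref{lem:penalty}, by prohibiting $b$ in the states $\omega\notin I$ with $w_a(\omega)\ne w_b(\omega)$. The penalty preserves the form \eqref{eq:affine}.

\subsection{Faces}

\begin{lemma}\label{lem:face}
If an exposed face $Q$ of $P$ has a certificate, then so does $P$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:face}]
Choose $n\in\R^\Omega$ with $p\cdot n\ge0$ on $P$ and equality exactly on $Q$. Fix a certificate for $Q$, and write $S_Q$ for the sender's payoff in it. I add $Nn$ to both players' payoffs, with $N$ large, and restore (C1) by the proximal perturbation of \cite{moreau1965proximite}.

Let $p_k^N$ minimize $p\cdot(Nn+r_k)+\frac12\|p-p_k\|^2$ over $P$. Comparison with $p_k$ gives
\begin{equation*}
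0\le Np_k^N\cdot n\le-p_k^N\cdot r_k-\tfrac12\|p_k^N-p_k\|^2.
\end{equation*}
Every limit point of $p_k^N$ thus lies in $Q$, where $p\cdot r_k\ge0$. It follows that $p_k^N\to p_k$ and $Np_k^N\cdot n\to0$. The first-order condition says that $p_k^N\in P^*(Nn+r_k+p_k^N-p_k)$. Subtracting a vanishing constant from $r_k+p_k^N-p_k$, we obtain $r_k^N\to r_k$ with
\begin{equation*}
p_k^N\cdot(Nn+r_k^N)=R(Nn+r_k^N)=0.
\end{equation*}

Let $\bar p^N$ combine $p_1^N$ and $p_2^N$ with the weights that define $\bar p$, and let $i$ be the state in (C3). Define $w_a^N$ and $w_b^N$ as follows. In each state other than $i$, raise the larger payoff and lower the smaller one by $\max_k\|r_k^N-r_k\|$, breaking ties arbitrarily. In state $i$, lower both payoffs by the least $\eta_N\ge0$ that makes $\bar p^N\cdot(Nn+w_a^N)$ and $\bar p^N\cdot(Nn+w_b^N)$ nonpositive. Since $\bar p(i)>0$, we have $\eta_N\to0$. For large $N$, the receiver payoffs $Nn+w_a^N$, $Nn+w_b^N$ and the vectors $Nn+r_k^N$ therefore satisfy feasibility, (C1) and (C3) for $P$.

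Choose $\delta>0$ such that $S_Q+\delta<0$ on the obedient set of the original game. Let the sender's payoff vector at $Nn+r$ be $Nn+g+c\odot r+\delta\mathbf 1$, which is of the form \eqref{eq:affine}. Whenever $x^N\to x$, we have $R(Nn+x^N)\to\min_{p\in Q}p\cdot x$, and limit points of minimizers are minimizers over $Q$. So the sender's payoff at $Nn+r_k^N$ tends to $S_Q(r_k)+\delta>0$.

Finally, suppose that along a subsequence some obedient $Nn+r^N$, with supporting prior $p^N$, gives the sender at least zero. We may assume $(r^N,p^N)\to(r,p)$, where $r\in B$. As $p^N\cdot n\ge0$, both $p^N\cdot w_a^N$ and $p^N\cdot w_b^N$ are at most $R(Nn+r^N)$. In the limit, $p$ supports $r$ in the original game and $S_Q(r)+\delta\ge0$, a contradiction. Hence (C2) holds for large $N$.
\end{proof}

\subsection{Intermediate Likelihood Ratios}

Call $q\in P$ \emph{round} if there is $n\in\R^\Omega$ such that
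\begin{equation}\label{eq:round}
q\cdot n=0\quad\text{and}\quad p\cdot n\ge\|p-q\|^2,\quad\forall p\in P.
\end{equation}
Round points are extreme. The next lemma is the classical farthest-point argument behind Straszewicz's theorem \citep[Theorem 18.6]{rockafellar1970convex}.

\begin{lemma}\label{lem:round}
Every extreme point of $P$ is a limit of round points. In particular, every vertex of a polytope is round.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:round}]
If $q$ is a point of $P$ farthest from some $y$, then $2(p-q)\cdot(y-q)\ge\|p-q\|^2$ on $P$. So $q$ is round, with $n$ equal to $2(y-q)$ minus a constant vector. For any $d$ and $T>0$, a point farthest from $-Td$ maximizes $p\cdot d+\|p\|^2/(2T)$. Letting $T\to\infty$ shows that the closure of the set of round points contains a maximizer of each linear function on $P$. The convex hull of this compact set is thus $P$, so the set contains every extreme point.
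\end{proof}

For a pair of states $(i,j)$, write $\xi(x)=(x(i),x(j))$, and let $\Xi\subseteq\R^2_+$ be the convex cone generated by $\xi(P)$. Call $q\in P$ \emph{intermediate} for $(i,j)$ if $\xi(q)$ lies in the interior of $\Xi$ in $\R^2$. This means that $q(i),q(j)>0$ and that $P$ contains priors with both higher and lower likelihood ratios of $i$ to $j$.

\begin{lemma}\label{lem:intermediate}
Let $q$ be round and intermediate for $(i,j)$. If $P$ is a polytope, or if $\frac87\xi(q)\notin\xi(P)$, then $P$ has a certificate.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:intermediate}]
Put $\kappa=q(j)$ if $P$ is a polytope and $\kappa=7$ otherwise. In both cases,
\begin{equation}\label{eq:outer}
(1+1/\kappa)\,\xi(q)\notin\xi(P).
\end{equation}
Let $I=\{i,j\}$, take $n$ from \eqref{eq:round}, and let $\hat P$ be the closed cone $\{\beta p\mid\beta\ge0,\ p\in P\}$.

\medskip\noindent\emph{Step 1: choosing a scale.} For $\zeta\in\Xi$, define
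\begin{equation*}
\varphi(\zeta)=\min\{x\cdot n\mid x\in\hat P,\ \xi(x)=\zeta\}.
\end{equation*}
The minimum is attained because $p\cdot n+p(j)$ is bounded away from zero on $P$. The function $\varphi$ is nonnegative, convex and positively homogeneous, and it vanishes at $\xi(q)$. For $t$ near zero, let
\begin{equation*}
\zeta_t=\xi(q)+(t,0),\qquad J(t)=\tfrac12[\varphi(\zeta_t)+\varphi(\zeta_{-t})].
\end{equation*}
Since $\xi(q)$ is interior to $\Xi$, $J(t)\to0$ as $t\to0$. A minimizer $\beta p$ at $\zeta_t$ has $\beta\ge q(j)$ and $p(i)/p(j)-q(i)/q(j)=t/q(j)$. The likelihood ratio is Lipschitz near $q$, so \eqref{eq:round} gives $c_0>0$ with $J(t)\ge c_0t^2$ for all small $t$.

There are therefore arbitrarily small $t>0$ with $J(2t)\le5J(t)$. Otherwise $J(2^{-l}t_0)\le5^{-l}J(t_0)$ for some $t_0>0$ and all $l$, contrary to the quadratic lower bound. If $P$ is a polytope, $\varphi$ is piecewise linear, so $J(2t)=2J(t)$ for all small $t>0$. In either case we can fix $t>0$ such that $J=J(t)>0$ satisfies
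\begin{equation}\label{eq:scale}
2J(2t)-4J\le\tfrac67\kappa J\quad\text{and}\quad\sqrt{\kappa J}<\frac{q(j)}{7+6\kappa}.
\end{equation}

\medskip\noindent\emph{Step 2: the game.} Let $x_1,x_2$ be minimizers at $\zeta_t,\zeta_{-t}$, and let $\ell_1,\ell_2$ be subgradients of $\varphi$ at these points. By homogeneity, $\ell_k\cdot\zeta\le\varphi(\zeta)$ on $\Xi$, with equality at $\xi(x_k)$. Regard $\ell_k$ as an element of $\R^I$ and put $r_k=n-\ell_k$. Let $p_1,p_2,\bar p$ be the priors proportional to $x_1,x_2,x_1+x_2$. Then $p_k\cdot r_k=R(r_k)=0$. Also,
\begin{equation*}
q\cdot r_1=-\ell_1\cdot\zeta_0=\ell_1\cdot\zeta_{2t}-2\ell_1\cdot\zeta_t\le\varphi(\zeta_{2t})-2\varphi(\zeta_t).
\end{equation*}
Adding the analogous bound for $r_2$ and using \eqref{eq:scale} yields
\begin{equation}\label{eq:sum}
q\cdot(r_1+r_2)\le\tfrac67\kappa J.
\end{equation}
Let $h=n-Je_j/q(j)$ and $v=q(j)e_i-q(i)e_j$. Since $\xi(x_1+x_2)=2\xi(q)$ and $(x_1+x_2)\cdot n=2J$, we have $\bar p\cdot h=\bar p\cdot v=0$. For $K>0$, set
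\begin{equation*}
w_a=h+Kv,\qquad w_b=-(2\kappa+1)h-Kv,\qquad S(r)=R(r_1+r_2-r).
\end{equation*}
Outside $I$ we have $r_1=r_2=w_a=n$. For large $K$, the vectors $r_1,r_2$ lie in $B$, and (C1) and (C3) hold. Moreover, $S(r_1)=S(r_2)=0$.

\medskip\noindent\emph{Step 3: statistical experiments do worse.} Suppose that for arbitrarily large $K$ there is an obedient $r\in n+\R^I$ with $S(r)\ge0$. Let $p$ support it. Averaging the two obedience constraints gives the first inequality in
\begin{equation*}
-\kappa\,p\cdot h\le R(r)\le p'\cdot r\le p'\cdot(r_1+r_2),\quad\forall p'\in P.
\end{equation*}
Since $\xi(P)$ spans $\R^2$, these bounds keep $r$ bounded as $K\to\infty$. The two constraints then keep $K|p\cdot v|$ bounded. Passing to a limit and using \eqref{eq:sum}, we obtain $r\in n+\R^I$ and $p\in P^*(r)$ with
\begin{equation*}
p\cdot v=0,\qquad p\cdot r\ge-\kappa\,p\cdot h,\qquad y:=q\cdot r\le\tfrac67\kappa J.
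\end{equation*}

The first condition says that $\xi(p)=\theta\xi(q)$ for some $\theta\ge0$. By \eqref{eq:outer} and convexity of $\xi(P)$, $\theta<1+1/\kappa$. We have $p\cdot r=p\cdot n+\theta y$ and $p\cdot h=p\cdot n-\theta J$. Thus $p\cdot r\le q\cdot r$ gives $p\cdot n\le(1-\theta)y$, and the second condition gives
\begin{equation*}
\kappa\theta J\le(1+\kappa)\,p\cdot n+\theta y\le(1+\kappa-\kappa\theta)\,y.
\end{equation*}
The coefficient of $y$ on the right is positive. Hence $y\ge0$ and $\theta\le\frac67(1+\kappa-\kappa\theta)$, that is, $1-\theta\ge1/(7+6\kappa)$. Consequently,
\begin{equation*}
\frac{q(j)}{7+6\kappa}\le q(j)-p(j)\le\|p-q\|\le\sqrt{p\cdot n}\le\sqrt y\le\sqrt{\kappa J},
\end{equation*}
contradicting \eqref{eq:scale}. So for large $K$, Lemma \ref{lem:penalty} delivers (C2).
\end{proof}

\subsection{Triangles}

\begin{lemma}\label{lem:triangle}
If $P$ is a triangle and not a sunflower, then $P$ has a certificate.
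\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:triangle}]
The vertices $p_1,p_2,p_3$ are linearly independent, so the vectors $z_\omega=(p_1(\omega),p_2(\omega),p_3(\omega))$ span $\R^3$. For a vector $r$, write $\rho_k=p_k\cdot r$.

If $I$ is contained in the support of one vertex $p_k$, then $S$ can be made equal to any given affine function on $B\cap\R^I$. Indeed, choose $c$ and $p_k\cdot g$ so that $p_k\cdot(g+c\odot r)$ is that function, and give $g$ large expectations under the other two vertices. I use this in two constructions, each valid up to relabeling the vertices.

\medskip\noindent\emph{Construction A.} Suppose that $\supp p_3$ contains a set $I$ of three states whose vectors $z_\omega$ are independent. Then $\rho=(\rho_1,\rho_2,\rho_3)$ is a coordinate system on $\R^I$. Choose $v\in\R^I$, nonzero in all three states, with $p_1\cdot v>0>p_2\cdot v$. Let $\bar p\in[p_1,p_2]$ satisfy $\bar p\cdot v=0$. Let $h\in\R^I$ have coordinates $(0,0,\delta)$, and put $w_a=h+v$ and $w_b=h-v$. Fix $\delta>0$ small enough that $B$ is a neighborhood of $0$ in $\R^I$.

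If $p$ supports $r\in B$, then $R(r)\ge p\cdot h+|p\cdot v|\ge0$. If $p$ puts positive weight on both $p_1$ and $p_2$, then $0\le\rho_1=\rho_2\le\rho_3$. Otherwise $p\in[p_1,p_3]\cup[p_2,p_3]$, where $p\cdot h+|p\cdot v|$ has a positive minimum, and $\rho_3$ is at least that minimum. Since $B$ is bounded, there is $C$ such that every obedient $r$ has $\rho_1+\rho_2\le C\rho_3$.

Let $r_1,r_2$ have coordinates $(0,\varepsilon,0)$ and $(\varepsilon,0,0)$, and let $S(r)=\rho_1+\rho_2-C\rho_3-\varepsilon$. For small $\varepsilon>0$ this is a certificate.

\medskip\noindent\emph{Construction B.} Suppose that there are $I=\{i,j\}\subseteq\supp p_1$ and $\gamma\in[0,1)$ such that
\begin{itemize}
\item $\xi(p_1)$ and $\xi(p_2)$ are independent, and $\xi(p_3)=\gamma\xi(p_2)$;
\item $\gamma=0$ or $p_2(j)=0$;
\item some state $l$ has $p_3(l)>0=p_1(l)=p_2(l)$.
\end{itemize}
Then $(\rho_1,\rho_2)$ is a coordinate system on $\R^I$, and $\rho_3=\gamma\rho_2$ there. Let $w_a\in\R^I$ have coordinates $(-1,1)$. Its entries in states $i$ and $j$ are nonzero and of opposite signs. Let $w_b=-w_a+(1+\gamma)e_l/p_3(l)$. The expectations of $w_a$ under the three vertices are $(-1,1,\gamma)$, and those of $w_b$ are $(1,-1,1)$.

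Suppose that $p$ supports $r\in B\cap\R^I$. Then $R(r)\ge0$ because $w_a+w_b\ge0$. Also $R(r)\le\gamma\rho_2\le\gamma<1$, since $|\rho_2|\le1$ on $B\cap\R^I$ when $p_2(j)=0$. Thus $p\cdot w_b<1$, so $p$ puts positive weight on $p_2$. This gives $\rho_2=R(r)\le\gamma\rho_2$, whence $\rho_2=R(r)=0$. Now $p\cdot w_a\le0$ forces positive weight on $p_1$, so $\rho_1=0$. Therefore $r=0$.

Let $r_1,r_2\in\R^I$ have coordinates $(0,\varepsilon)$ and $(\varepsilon,0)$, let $\bar p=(p_1+p_2)/2$, and let $S(r)=\rho_1+\rho_2-\varepsilon$ on $B\cap\R^I$. For small $\varepsilon>0$, Lemma \ref{lem:penalty} turns this into a certificate.

\medskip\noindent\emph{The cases are exhaustive.} By Lemmas \ref{lem:round} and \ref{lem:intermediate}, we may assume that no vertex is intermediate for any pair of states. Assume also that Construction A does not apply. Define the \emph{type} of $\omega$ to be $\{k\mid p_k(\omega)>0\}$.

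Suppose first that some state $i$ has type $\{1,2,3\}$. Consider any $j$ such that $z_j$ is not a multiple of $z_i$, and choose $j'$ with $z_i,z_j,z_{j'}$ independent. The types of $j$ and $j'$ are nonempty, and they are disjoint because Construction A does not apply. If the type of $j$ had two elements, say $\{1,2\}$, then $j'$ would have type $\{3\}$. The ratio $p_k(j)/p_k(i)$ would be zero for $k=3$ and positive for $k=1,2$. As no vertex is intermediate, the two positive values would be equal. This would put $z_j$ in the span of $z_i$ and $z_{j'}$, which is impossible. So the type of $j$ is a singleton.

It follows that $p_k=\alpha_kq_0+(1-\alpha_k)q_k$ for some $\alpha_k\in(0,1]$ and priors with disjoint supports, where $i\in\supp q_0$ and $q_k$ is absent if $\alpha_k=1$. At most one $\alpha_k$ equals one, and the $\alpha_k$ are not all equal because $P$ is not a sunflower. Label the vertices so that $\alpha_3\le\alpha_1\le\alpha_2$. Construction B applies with $j\in\supp q_1$, $l\in\supp q_3$ and $\gamma=\alpha_3/\alpha_2$.

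Suppose instead that no state has type $\{1,2,3\}$. Since $P$ is not partitional, some state $i$ has a two-element type, say $\{1,2\}$. A state of type $\{1,3\}$ or $\{2,3\}$, paired with $i$, would make $p_1$ or $p_2$ intermediate. So $\supp p_3$ is disjoint from the other two supports. As $p_1\ne p_2$, there is $j$ for which $\xi(p_1)$ and $\xi(p_2)$ are independent. Exchanging $p_1$ and $p_2$ if necessary, $p_1(j)>0$. Construction B applies with $\gamma=0$.
\end{proof}

\subsection{General Sets of Priors}

\begin{proposition}\label{prop:binary}
If $P$ is neither a segment nor a sunflower, then $P$ has a certificate. Hence ambiguous communication benefits the sender in some game with two actions.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Let $P$ be a counterexample of least dimension, so $\dim P\ge2$. By Lemma \ref{lem:face}, each proper exposed face of $P$ is a segment or a sunflower. This property passes to faces, and every proper face lies in a proper exposed face. So every nonempty proper face of $P$ is a segment or a sunflower, and in particular a polytope.

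Consider a pair of states for which $\xi(P)$ spans $\R^2$. A prior fails to be intermediate exactly when its image lies on one of the two boundary rays of the closure of $\Xi$. These priors form two proper, possibly empty, faces of $P$. Thus only finitely many extreme points are not intermediate. Moreover,
\begin{equation}\label{eq:deep}
\tfrac87\xi(q)\in\xi(P)\quad\text{for every intermediate extreme point }q.
\end{equation}
For round $q$ this follows from Lemma \ref{lem:intermediate}. It extends to the others by Lemma \ref{lem:round}, since being intermediate is an open condition and $\xi(P)$ is closed.

\medskip\noindent\emph{Case 1: $\dim P=2$.} Let $L$ be the three-dimensional linear span of $P$. Total mass is the sum of the coordinate functionals on $L$. By Carath\'eodory's theorem for cones, it is a nonnegative combination of three independent ones, say those of states $1,2,3$.

Let $q$ be round, with $n$ as in \eqref{eq:round}. On $L$, write $x\cdot n=\sum_{k=1}^3\beta_kx(k)$. Some $\beta_k$ is positive, say $\beta_3$. I claim that $q$ is not intermediate for $(1,2)$. Otherwise \eqref{eq:deep} gives $p\in P$ such that $x=p-\frac87q$ has $x(1)=x(2)=0$. Then $x\cdot n\ge0$ implies $x(3)\ge0$, so the total mass of $x$ is nonnegative. But that mass is $-1/7$.

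Each round point therefore fails to be intermediate for one of the three pairs in $\{1,2,3\}$. So there are finitely many round points, and $P$ is a polygon by Lemma \ref{lem:round}. By Lemma \ref{lem:intermediate}, no vertex is intermediate for any pair. For each of the three pairs, all vertices thus lie in the two corresponding proper faces, so there are at most four vertices.

If there are four, these two faces are opposite edges. The two coordinate functionals of the pair then span the same plane in the dual of $L$ as the functionals vanishing on the two edges. A quadrilateral provides only two such planes, while the three pairs span three distinct planes. Hence $P$ is a triangle, contradicting Lemma \ref{lem:triangle}.

\medskip\noindent\emph{Case 2: $\dim P\ge3$.} Call an edge (a one-dimensional face) \emph{isolated} if it is at positive distance from the set of extreme points other than its endpoints.

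I first show that an isolated edge exists. This is clear for a polytope, so suppose $P$ is not one. Take a pair of states for which $\xi(P)$ spans $\R^2$, and let $Y=\co(\xi(P)\cup\{0\})$. Each nonzero extreme point of $Y$ is the image of an extreme point of $P$, which cannot be intermediate by \eqref{eq:deep}. So $Y$ is a triangle with one vertex at $0$ and one on each boundary ray. Let $\ell$ be the linear functional equal to one at the two nonzero vertices. Then $G=\{p\in P\mid\ell(\xi(p))=1\}$ is a face of dimension at least one. Intermediate extreme points exist because $P$ is not a polytope, and they satisfy $\ell(\xi(q))\le7/8$ by \eqref{eq:deep}. Thus $G$ is proper, hence a polytope. Every edge of $G$ is isolated, because the remaining extreme points of $P$ are finite in number.

Now let $[p_1,p_2]$ be any isolated edge, and let $X$ be the closure of the set of other extreme points. Let $\Pi$ be the quotient map by the linear span of $p_1$ and $p_2$. That span meets $P$ only in the edge. The compact set $\co X$ misses the edge, because $X$ does and the edge is a face. So $0\notin\Pi(\co X)$. The cone generated by $\Pi(P)$ is also generated by the compact convex set $\Pi(\co X)$. It is therefore closed and pointed, and hence generated by its extreme rays.

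The preimage in $P$ of each extreme ray is a two-dimensional face containing the edge. This face is proper, so it is a sunflower $\co\{p_1,p_2,z\}$. Every $p\in P$ can thus be written as a finite sum
\begin{equation*}
p=\gamma_1p_1+\gamma_2p_2+\sum_l\mu_lz_l,\qquad\mu_l\ge0,
\end{equation*}
where the $z_l$ are third vertices of such faces. The event $E=\supp p_1\setminus\supp p_2$ is nonempty, and it is null for $p_2$ and all $z_l$. Evaluating on $E$ gives $\gamma_1\ge0$, and symmetrically $\gamma_2\ge0$. The coefficients sum to one. Hence every extreme point other than $p_1,p_2$ is such a third vertex. All of these lie in the proper face $\{p\in P\mid p(E)=0\}$, so $P$ is a polytope.

Every edge is now isolated, and the preceding argument applies to each of them. Since each vertex lies on some edge, it is adjacent to all other vertices. Any three vertices therefore span a sunflower. Within each triple, the three pairwise intersections of supports coincide, and the three priors agree on that intersection. It follows that all pairs of vertices have the same intersection of supports, on which all vertices agree. So $P$ is a sunflower, a contradiction.
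\end{proof}

\section{Gain with Three Actions}

A third action is enough to produce a gain for the segments and sunflowers that are not partitional.

\begin{proposition}\label{prop:three}
Suppose $P$ is a polytope with an edge $[p_1,p_2]$, possibly $P$ itself, whose endpoints have intersecting supports. Then ambiguous communication benefits the sender in some game with three actions.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:three}]
It suffices to treat $P=[p_1,p_2]$. Indeed, choose $n$ with zero expectation on the edge and positive expectation at all other vertices. If a large multiple of $n$ is added to both players' payoffs, all worst-case priors lie on the edge, where expected payoffs are unchanged.

Choose $i$ in both supports, and label the endpoints so that $0<p_1(i)\le p_2(i)$. Choose $j$ with $p_1(j)>p_2(j)$. Let $\bar p=(p_1+p_2)/2$ and $p^t=\bar p+t(p_1-\bar p)$ for $t\in[-1,1]$. Then
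\begin{equation*}
p^t(i)=(1-t\mu)\bar p(i),\qquad p^t(j)=(1+t\nu)\bar p(j)
\end{equation*}
for some $\mu\in[0,1)$ and $\nu\in(0,1]$. All payoff vectors will lie in $\R^{\{i,j\}}$. I describe such a vector $r$ by the coordinates $(x,y)=(\bar p(i)r(i),\bar p(j)r(j))$, so that
\begin{equation*}
p^t\cdot r=(1-t\mu)x+(1+t\nu)y.
\end{equation*}

Let $A=\{a,b,d\}$. For small $\varepsilon>0$, set
\begin{gather*}
w_a=(3+\varepsilon,-6-\varepsilon),\qquad w_b=(-12+\varepsilon,6-\varepsilon),\qquad w_d=(-2+\varepsilon,2-\varepsilon),\\
r_1=\Big(\frac{2\varepsilon}{1-\mu},-\frac{2\varepsilon}{1+\nu}\Big),\qquad r_2=(0,0).
\end{gather*}
Let $u_s(\cdot,\omega)=r_1(\omega)-u_r(\cdot,\omega)$. An experiment that never recommends $d$ induces $(x,y)$ exactly when
\begin{equation}\label{eq:probabilities}
\sigma(b|i)=\frac{3+\varepsilon-x}{15},\qquad\sigma(b|j)=\frac{6+\varepsilon+y}{12}.
\end{equation}
For small $\varepsilon$, there are such experiments $\sigma_1,\sigma_2$ inducing $r_1,r_2$. We have $p_k\cdot r_k=R(r_k)=0$, so $\Sigma=\co\{\sigma_1,\sigma_2\}$ gives both players zero.

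The average of $p_1\times\sigma_1$ and $p_2\times\sigma_2$ equals $\bar p\times\bar\sigma$, where $\bar\sigma$ induces $(\varepsilon,-\varepsilon)$. Thus $\bar\sigma(b|i)=1/5$ and $\bar\sigma(b|j)=1/2$. The gains in \eqref{eq:joint} from the deviations $a\to b$, $a\to d$, $b\to a$ and $b\to d$ are $-6$, $0$, $-3$ and $0$. Hence $\Sigma$ is obedient.

By Lemma \ref{lem:penalty} and compactness, it remains to rule out an obedient $\sigma$ that never recommends $d$ and gives the sender at least zero. Let such a $\sigma$ induce $r=(x,y)$, with supporting prior $p^t$. From $R(r_1-r)\ge0$ we get
\begin{equation}\label{eq:cap}
p_1\cdot r=(1-\mu)x+(1+\nu)y\le0.
\end{equation}
The receiver can always play $d$, so $0\ge R(r)\ge p^t\cdot w_d=(2-\varepsilon)(\mu+\nu)t$. Thus $t\le0$. As this $t$ minimizes $p^t\cdot r$, the slope $\nu y-\mu x$ is nonnegative. If $x>0$, then $y\ge0$, contradicting \eqref{eq:cap}. So $x\le0$, and \eqref{eq:cap} gives $y\le-x$. In particular, $2x+y\le0$.

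On the other hand, the deviation $b\to d$ is unprofitable only if
\begin{equation*}
10(1-t\mu)\sigma(b|i)\le4(1+t\nu)\sigma(b|j).
\end{equation*}
Since $t\le0$, this implies $10\sigma(b|i)\le4\sigma(b|j)$. By \eqref{eq:probabilities}, the last inequality reads $2x+y\ge\varepsilon$, a contradiction.
\end{proof}

\section{Characterization of No Gain}

The three propositions combine into the main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ and $A$ be finite, and let $P\subseteq\Delta(\Omega)$ be nonempty, closed and convex. Say that \emph{no gain holds} if there are no payoffs $u_s,u_r:A\times\Omega\to\R$ for which ambiguous communication benefits the sender.
\begin{enumerate}[(i)]
\item If $|A|=2$, no gain holds if and only if $P$ is a segment or a sunflower.
\item If $|A|\ge3$, no gain holds if and only if $P$ is partitional.
\end{enumerate}
Whenever no gain fails, there are payoffs for which the sender benefits by using the convex hull of two statistical experiments over two messages.
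\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:nogain} gives sufficiency in both parts, and Proposition \ref{prop:binary} gives necessity in (i). For (ii), let $P$ be non-partitional. If it is neither a segment nor a sunflower, Proposition \ref{prop:binary} gives a gain with two actions. Otherwise it is a polytope with an edge whose endpoints have intersecting supports, and Proposition \ref{prop:three} gives a gain with three actions. Adding copies of an action, with the same payoffs for both players, changes neither of the sender's values. The gain therefore extends to every larger action set. In each construction, the ambiguous experiment is the convex hull of two experiments that recommend only $a$ and $b$.
\end{proof}

\begin{corollary}\label{cor:support}
Let $|\Omega|\ge2$ and $|A|\ge2$.
\begin{enumerate}[(i)]
\item If every prior in $P$ has full support, no gain holds if and only if $P$ is a singleton, or $|A|=2$ and $P$ is a segment.
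\item No gain holds for every $P$ if and only if $|\Omega|=|A|=2$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:support}]
A sunflower whose vertices have full support is a singleton, which gives (i). If $|\Omega|=|A|=2$, every $P$ is a segment and no gain holds; this is Theorem 1 of \cite{cheng2025prior}. If $|A|\ge3$, apply (i) to a nondegenerate segment of full-support priors. If $|\Omega|\ge3$, apply it to a triangle of full-support priors.
\end{proof}

\end{document}
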